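# Calculating tangent sets to gradient constraints without a Slater point

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $B_g$ be the set of functions on a bounded Lipschitz domain which satisfy $|\nabla u|\le1$ and take prescribed values on a closed set $\Gamma$. We characterize the first and second tangent sets to $B_g$ in $W^{1,\infty}$, with no constraint qualification and no assumption on the tangent direction. The characterization combines a pointwise condition with an integral condition along curves on which the data have slope close to one. The $C^1$ part of the second tangent set is either empty or given by a pointwise formula. An explicit test separates the two cases under the following assumptions: the domain is convex and, in a neighbourhood of its closure, $u$ is $C^{1,1}$ with $|\nabla u|\le 1$, the direction is $C^{1,\alpha}$ with $\alpha>1/2$, and a weighted form of the hypothesis of Bednarczuk, Pierre, Rouy and Sokołowski holds. If $\Gamma$ is also finite, the pointwise formula is always valid. This fails for $\alpha=1/2$.

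**Key-words:** tangent cone, second order tangent sets, gradient constraint, Slater condition, Lipschitz extension

## 1 Introduction

We study a pointwise bound on the gradient combined with a Dirichlet condition. Such constraints describe the admissible stress functions in elastoplastic torsion, and also the Lipschitz extensions of given data.

Let $\Omega\subset R^N$ be a bounded Lipschitz domain, let $\Gamma\subset\bar\Omega$ be closed, possibly empty, and let $g:\Gamma\to R$. Put
$$B=\{u\in W^{1,\infty}(\Omega)\mid |\nabla u|\le1\},\qquad B_g=\{u\in B\mid u=g\text{ on }\Gamma\},$$
$$X=\{v\in W^{1,\infty}(\Omega)\mid v=0\text{ on }\Gamma\}.$$
We assume only that $B_g\ne\emptyset$. The inner tangent sets to a subset $A$ of a normed space are
$$T'_A(u)=\{v\mid \operatorname{dist}(u+tv,A)=o(t)\},\qquad T''_A(u,v)=\{w\mid \operatorname{dist}(u+tv+\tfrac{t^2}2w,A)=o(t^2)\},$$
where $t\downarrow0$ and, in the second formula, $v\in T'_A(u)$. For $A=B_g$ both sets lie in $X$. Given $u$ and $v$, we write
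$$f=1-|\nabla u|^2,\quad q=\nabla u\cdot\nabla v,\quad Q_n=\{f\le\tfrac1n\},\quad D_n=Q_n\cap\{2q_-\le\tfrac1n\}.$$
Our starting point is the following result, which concerns the case $\Gamma=\emptyset$.

**Proposition 1.1 (Bednarczuk, Pierre, Rouy, Sokołowski [2])** *Let $u\in B$, $v\in T'_B(u)$, and*
$$\|[f-2tq]_-\|_\infty=o(t^2).\tag{1}$$
*Then $T''_B(u,v)=\{w\in W^{1,\infty}(\Omega)\mid\|1_{D_n}[\nabla u\cdot\nabla w+|\nabla v|^2]_+\|_\infty\to0\}$.*

Suppose that $B_g$ has a *Slater point*, that is, an element $\bar u$ with $\|\nabla\bar u\|_\infty<1$. Then known methods remove (1) and allow for the Dirichlet condition. The chain rule of Cominetti [7], see also [3], reduces the problem to the positive cone of $L^\infty$. For this cone and related sets see Kawasaki [11], Cominetti and Penot [8], and Páles and Zeidan [12]. More recent chain rules, such as the one in [10], replace the Slater point by a linear error bound.

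We are interested in the remaining case. When there is no Slater point, $B_g$ is the set of all minimal Lipschitz extensions of $g$. The set on which these extensions agree was studied by Aronsson [1] and, for more general constraints, by Brizzi [4]; see also [5]. We know of no earlier calculation of the tangent sets in this case. Both the chain rule and the linear error bound can fail, even for $C^\infty$ functions $u,v$ satisfying (1) (Remark 5.2).

Our main result, Theorem 4.1, describes $T''_{B_g}(u,v)$ for all $\Gamma$, $g$, $u\in B_g$ and $v\in T'_{B_g}(u)$. It contains Proposition 1.1. It involves a nonlocal condition, and Remark 2.1 shows that no condition on the values of the gradients alone can replace it. For $C^1$ elements, Theorem 4.2 reduces the nonlocal condition to one on $u$ and $v$ only. Theorem 5.3 makes that condition pointwise, under the convexity, smoothness and weighted hypotheses of Section 5.

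We first introduce the curves used throughout. Gradients are Borel representatives. A *path* is a Lipschitz map $\gamma:[0,\ell]\to\bar\Omega$, $\ell>0$, such that $\gamma\in\Omega$ and $|\gamma'|=1$ a.e. We write $\tau=\gamma'$, and $\langle\cdot\rangle_\gamma$ for the mean value along $\gamma$. A path is *transversal* to a Borel null set $E\subset R^N$ if $\gamma^{-1}(E)$ has measure zero.

The geodesic distance $d$ of $\Omega$ satisfies $d(x,y)\le C|x-y|$, so it extends to $\bar\Omega$. Every path from $x$ to $y$ has length at least $d(x,y)$, because $d(x,\cdot)$ is Lipschitz on $\bar\Omega$ and locally 1-Lipschitz in $\Omega$. Conversely, for each null set $E$ there are transversal paths from $x$ to $y$ of length arbitrarily close to $d(x,y)$. To obtain them, take a polygonal line in $\Omega$ whose vertices accumulate at $x$ and $y$, and move the vertices slightly. By Fubini's theorem almost every segment is transversal.

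A *chord* is a path from a point $a\in\Gamma$ to a point $b\in\Gamma$. Its *excess* is
$$e(\gamma)=1-\frac{g(b)-g(a)}{\ell}\in[0,2].$$
A property holds for *almost every chord* if it holds for all chords transversal to some null set. If $\varphi\in W^{1,\infty}(\Omega)$ equals $g$ on $\Gamma$, then for almost every chord
$$\langle\nabla\varphi\cdot\tau\rangle_\gamma=1-e(\gamma),\qquad \big\langle|\nabla\varphi-\tau|^2+1-|\nabla\varphi|^2\big\rangle_\gamma=2e(\gamma).\tag{2}$$

The next criterion belongs to the theory of intrinsic distances with measurable coefficients; see De Cecco and Palmieri [9] and Camilli and Siconolfi [6]. We prove the form we need.

**Proposition 1.2** *Let $\Gamma\neq\emptyset$. For $x\in\Omega$ let $\Lambda(x)$ be a nonempty closed convex subset of $\{\zeta\in R^N\mid|\zeta|\le\rho\}$, and suppose that its support function $\sigma(x,\tau)$ is Borel. If $\langle\sigma(\gamma,\tau)\rangle_\gamma\ge0$ for almost every chord, then there exists $h\in X$ with $\nabla h(x)\in\Lambda(x)$ a.e.*

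**Proof.** Let $E$ be the exceptional null set. Let $h(x)$ be the infimum of $\int_\gamma\sigma(\gamma,\tau)\,ds$ over all paths from $\Gamma$ to $x$ transversal to $E$. On $\Gamma$ the assumption gives $h\ge0$, and short loops give $h\le0$. Concatenation gives $h(y)\le h(x)+\rho\,d(x,y)$. Hence $h$ is finite and belongs to $X$.

Fix a unit vector $\tau$. On almost every line parallel to $\tau$, the segments contained in $\Omega$ are transversal, and along them
$$h(x+s\tau)-h(x)\le\int_0^s\sigma(x+s'\tau,\tau)\,ds'.$$
Thus $\nabla h\cdot\tau\le\sigma(\cdot,\tau)$ a.e. It remains to let $\tau$ run through a countable dense set. □

Let $\varphi\in W^{1,\infty}(\Omega)$ equal $g$ on $\Gamma$. Along a chord, denote by $\nabla_\perp\varphi$ the component of $\nabla\varphi$ orthogonal to $\tau$. We define $R_\gamma(\varphi)$ as the infimum of all $\rho>0$ such that $|\nabla\varphi|\le1+\rho$ a.e. on $\gamma$ and
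$$\int_\gamma\min\Big\{\rho,\ \sqrt{1-(|\nabla_\perp\varphi|-\rho)_+^2}-\nabla\varphi\cdot\tau\Big\}\,ds\ge0 .\tag{3}$$
To estimate this number we use *competitors* on $\gamma$. These are the measurable maps $\xi:[0,\ell]\to R^N$ with $|\xi|\le1$ and $\langle\xi\cdot\tau\rangle_\gamma\ge1-e(\gamma)$. By (2), the gradient of any element of $B_g$ is a competitor on almost every chord.

**Lemma 1.1** *For almost every chord the following hold.*

*(a) $R_\gamma(\varphi)\le\inf_\xi\|\xi-\nabla\varphi\|_{L^\infty(\gamma)}\le2R_\gamma(\varphi)$, the infimum being taken over all competitors.*

*(b) If $\eta\ge0$, $|\nabla\varphi|\le1+\eta$ on $\gamma$ and $e(\gamma)>0$, then $R_\gamma(\varphi)\le4\eta/e(\gamma)$.*

**Proof.** (a) Write $p=\nabla\varphi$. Let $S$ be the square root in (3), and $G$ the integrand. Any vector $y$ with $|y|\le1$ and $|y-p|\le\rho$ satisfies $|y_\perp|\ge(|p_\perp|-\rho)_+$, and therefore $|y\cdot\tau|\le S$. So a competitor with $|\xi-p|\le\rho$ satisfies $(\xi-p)\cdot\tau\le G$. Together with (2), this gives the first inequality.

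Conversely, let $|p|\le1+\rho$ and let (3) hold. Taking $y=p/(1+\rho)$ above, we get $|p\cdot\tau|\le S+\rho$. Hence $|G|\le\rho$ and $|p\cdot\tau+G|\le S$. Define $\xi$ by $\xi\cdot\tau=p\cdot\tau+G$, with $\xi_\perp$ of length $(|p_\perp|-\rho)_+$ in the direction of $p_\perp$. Then $\xi$ is a competitor and $|\xi-p|\le2\rho$.

(b) We apply Robinson's argument [13] on a single chord. Put $e=e(\gamma)$, $\lambda=\eta/(e+\eta)$ and $\xi=(1-\lambda)p/(1+\eta)+\lambda\tau$. Then $|\xi|\le1$ and, by (2), $1-\langle\xi\cdot\tau\rangle_\gamma=e/(1+\eta)\le e$. Moreover $|\xi-p|\le\eta+2\lambda\le4\eta/e$. □

We write "$R_\gamma(\varphi_t)=o(t^k)$ as $t,e(\gamma)\to0$" with the following meaning. For each $\varepsilon>0$ there is $\delta>0$ such that, for each $t\in(0,\delta)$, almost every chord with $e(\gamma)<\delta$ satisfies $R_\gamma(\varphi_t)\le\varepsilon t^k$. Other limits as $e(\gamma)\to0$ are understood in the same way.

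**Proposition 1.3** *Let $k\ge1$, and let $(\varphi_t)_{0<t<1}$ be bounded in $W^{1,\infty}(\Omega)$, with $\varphi_t=g$ on $\Gamma$. The following are equivalent:*

*(i) $\operatorname{dist}(\varphi_t,B_g)=o(t^k)$;*

*(ii) $\|[1-|\nabla\varphi_t|^2]_-\|_\infty=o(t^k)$, and $R_\gamma(\varphi_t)=o(t^k)$ as $t,e(\gamma)\to0$.*

**Proof.** $(i)\to(ii)$. Take $\psi_t\in B_g$ at distance $o(t^k)$ from $\varphi_t$. The first condition follows at once. The second follows from Lemma 1.1(a) with $\xi=\nabla\psi_t$.

$(ii)\to(i)$. We have $\eta_t=\|(|\nabla\varphi_t|-1)_+\|_\infty=o(t^k)$. If $\Gamma=\emptyset$, it suffices to note that $\varphi_t/(1+\eta_t)\in B_g$.

Otherwise fix $\varepsilon$ and the corresponding $\delta$. For small $t$ we have $\max\{\eta_t,4\eta_t/\delta\}\le\varepsilon t^k$. By Lemma 1.1(b), the bound $R_\gamma(\varphi_t)\le\varepsilon t^k$ then holds also for almost every chord with $e(\gamma)\ge\delta$. So almost every chord carries a competitor $\xi$ with $|\xi-\nabla\varphi_t|\le\rho=3\varepsilon t^k$.

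The sets
$$\Lambda(x)=\{\zeta\mid|\zeta|\le\rho,\ |\nabla\varphi_t(x)+\zeta|\le1\}$$
are nonempty outside a Borel null set, on which we replace them by $\{0\}$. Outside that set their support function $\sigma$ depends upper semicontinuously on $(\nabla\varphi_t(x),\tau)$, so $\sigma$ is Borel. For almost every chord,
$$\langle\sigma(\gamma,\tau)\rangle_\gamma\ge\langle(\xi-\nabla\varphi_t)\cdot\tau\rangle_\gamma\ge0 .$$
Proposition 1.2 gives $h\in X$ with $\varphi_t+h\in B_g$ and $\|h\|_{W^{1,\infty}}\le C\varepsilon t^k$, where $C$ depends only on $\Omega$. □

Finally, let
$$Z=\{\lim x_j\mid x_j\text{ lies on a chord }\gamma_j,\ e(\gamma_j)\to0\},\qquad Z_n=\{x\in\bar\Omega\mid\operatorname{dist}(x,Z)\le\tfrac1n\}.$$
The compact set $Z$ plays the role of Aronsson's uniqueness set [1]. By compactness, for each $n$ all chords of sufficiently small excess lie in $Z_n$. We call $z\in W^{1,\infty}(\Omega)$ *flat* if $\|1_{Z_n}\nabla z\|_\infty\to0$. For $z\in C^1(\bar\Omega)$ this means that $\nabla z=0$ on $Z$.

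**Remark 1.1** *A Slater point exists if and only if $Z=\emptyset$.* Indeed, a Slater point $\bar u$ gives $e(\gamma)\ge1-\|\nabla\bar u\|_\infty$. Conversely, if $Z=\emptyset\neq\Gamma$, then $e(\gamma)\ge c$ for some $c\in(0,1)$ and all chords. For $u\in B_g$, Proposition 1.2 then applies to $\Lambda(x)=\{\zeta\mid|\nabla u(x)+\zeta|\le1-c\}$. When $Z=\emptyset$, every function is flat and all conditions as $e(\gamma)\to0$ are void.

## 2 The first tangent cone to $B_g$

**Theorem 2.1** *Let $u\in B_g$ and $v\in X$. Then $v\in T'_{B_g}(u)$ if and only if*
$$\|1_{Q_n}q_+\|_\infty\to0\tag{4}$$
*and $R_\gamma(u+tv)=o(t)$ as $t,e(\gamma)\to0$.*

**Proof.** We apply Proposition 1.3 to $\varphi_t=u+tv$. Its pointwise condition reads $\|(2q-f/t)_+\|_\infty\to0$. This implies (4), since $2q\le(2q-f/t)_++1/(nt)$ on $Q_n$. Conversely, $2q-f/t\le2q_+$ on $Q_n$, and $2q-f/t\le0$ off $Q_n$ for small $t$. □

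To eliminate the chords for smooth directions we use the following observation.

**Lemma 2.1** *If $F\ge0$ is continuous on $\bar\Omega$ and $\langle F\rangle_\gamma\to0$ as $e(\gamma)\to0$, then $F=0$ on $Z$.*

**Proof.** Suppose that $x\in Z$ and that $F\ge c>0$ within distance $2r$ of $x$. There are chords $\gamma_j$ through points $x_j\to x$ with $e(\gamma_j)\to0$. Replacing the parts before and after $x_j$ by almost shortest transversal paths, we may take $\gamma_j$ transversal to any given null set. The lengths $\ell_j$ are bounded, because $g$ is bounded. For large $j$ we obtain $\langle F\rangle_{\gamma_j}\ge c\min\{1,r/\ell_j\}$, a contradiction. □

In particular, (2) shows that $Z\subset\{f=0\}$ whenever $u\in B_g\cap C^1(\bar\Omega)$.

**Theorem 2.2** *Let $u\in B_g$. Every flat $v\in X$ satisfying (4) belongs to $T'_{B_g}(u)$. Every element of class $C^1(\bar\Omega)$ of $T'_{B_g}(u)$, or of a set $T''_{B_g}(u,v)$, is flat. Consequently,*
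$$T'_{B_g}(u)\cap C^1(\bar\Omega)=\{v\in X\cap C^1(\bar\Omega)\mid\nabla v=0\text{ on }Z,\ \|1_{Q_n}q_+\|_\infty\to0\}.$$

**Proof.** The competitor $\nabla u$ gives $R_\gamma(u+tv)\le t\|1_{Z_n}\nabla v\|_\infty$ for almost every chord in $Z_n$. With Theorem 2.1, this proves the first assertion.

By (2), each $\psi\in B_g$ satisfies, for almost every chord,
$$\langle|\nabla\psi-\nabla u|^2\rangle_\gamma^{1/2}\le2\sqrt{2e(\gamma)}\le3\sqrt{e(\gamma)}.\tag{5}$$
The functions $z$ for which $\langle|\nabla z|\rangle_\gamma\to0$ as $e(\gamma)\to0$ form a closed subspace of $W^{1,\infty}(\Omega)$. By (5) this subspace contains $B_g-u$, hence also $T'_{B_g}(u)$ and $T''_{B_g}(u,v)$. Now apply Lemma 2.1 to $F=|\nabla z|$. □

**Remark 2.1** *In general, tangency cannot be decided from the values taken by $(\nabla u,\nabla v)$.*

Let $\Omega=(0,1)$ and $\Gamma=\{0,1,\frac12,\frac14,\dots\}$. For $j\ge1$ put $I_j=(2^{-j},2^{1-j})$ and $\eta_j=2^{-j-1}$, and choose $A_j\subset I_j$ of measure $\eta_j|I_j|$. Let $u'=0$ on $A_j$, $u'=1-\eta_j^2$ on $I_j\setminus A_j$, and $g=u|_\Gamma$. Given $\theta_j\in(0,\frac12]$, define $v\in X$ by

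- $v'=-1$ on a subset of $A_j$ of measure $\theta_j\eta_j|I_j|$,
- $v'=\eta_j$ on a subset of $I_j\setminus A_j$ of measure $\theta_j|I_j|$,
- $v'=0$ elsewhere.

The values of $(u',v')$ on $I_j$ do not depend on $\theta_j$, and (4) holds. Yet $v\in T'_{B_g}(u)$ if and only if $\theta_j\to0$.

Indeed, let $u+tz\in B_g$ and $|z'-v'|\le\varepsilon$. Averaging $z'$ over $I_j$ gives $0\le\eta_j^2/t+(\varepsilon-\theta_j)\eta_j$, so $\limsup\theta_j\le\varepsilon$. Conversely, let $\theta_j\to0$. For $j>J$ replace $v'$ by $v'+\theta_j$ on $A_j$, and by $0$ on $I_j\setminus A_j$. The resulting $z_J\in X$ satisfies $u+tz_J\in B_g$ for small $t$, and $z_J\to v$.

Since $T''_{B_g}(u,0)=T'_{B_g}(u)$, the remark applies to second tangent sets as well.

## 3 Second order tangent set to the positive cone in $L^\infty$

Let $K$ be the positive cone of $L^\infty(\Omega)$. We need [2, Theorem 3.5] without the assumption that $0$ lies in the second tangent set. The additional term below is Kawasaki's envelope term [11]; see also [8], [12]. We claim no novelty for this step.

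Recall from [8] and [2, Proposition 1.2] that, for $f\in K$, we have $k\in T'_K(f)$ if and only if $\|1_{\{f\le1/n\}}k_-\|_\infty\to0$. In that case $k_-=0$ a.e. on $\{f=0\}$, and there we put $k_-^2/f=0$.

**Proposition 3.1** *Let $f\in K$, $k\in T'_K(f)$, $z\in L^\infty(\Omega)$, and $D_n=\{f\le\frac1n,\ k_+\le\frac1n\}$. The following are equivalent:*

*(i) $z\in T''_K(f,k)$;*

*(ii) $\|[z+2k/t+2f/t^2]_-\|_\infty\to0$ as $t\downarrow0$;*

*(iii) $\|1_{D_n}[z-k_-^2/(2f)]_-\|_\infty\to0$.*

**Proof.** Since $\operatorname{dist}(y,K)=\|y_-\|_\infty$, (i) and (ii) are equivalent.

$(iii)\to(ii)$. On $D_n$ use $2k/t+2f/t^2\ge-k_-^2/(2f)$. Off $D_n$ we have $f>1/n$ or $k>1/n$, so that $z+2k/t+2f/t^2\ge0$ a.e. there for small $t$.

$(ii)\to(iii)$. Given $\varepsilon>0$, choose $s>0$ such that, almost everywhere,
$$z+2k/t+2f/t^2\ge-\varepsilon\quad\text{for all }t\in(0,s].$$
One null set serves all $t$, by continuity in $t$. Where $0<2f\le sk_-$, the choice $t=2f/k_-$ gives $z-k_-^2/(2f)\ge-\varepsilon$. On the rest of $D_n$ we have $k_-^2/(2f)\le k_-/s$, and the choice $t=s$ gives
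$$z-\frac{k_-^2}{2f}\ge-\varepsilon-\frac2{ns}-\frac2{ns^2}-\frac{\|1_{D_n}k_-\|_\infty}{s}.$$
Let $n\to\infty$, and then $\varepsilon\to0$. □

## 4 Second tangent set to the set $B_g$

We can now prove the main result.

**Theorem 4.1** *Let $u\in B_g$, $v\in T'_{B_g}(u)$ and $w\in X$. Then $w\in T''_{B_g}(u,v)$ if and only if*
$$\Big\|1_{D_n}\Big[\nabla u\cdot\nabla w+|\nabla v|^2+\frac{q_+^2}{f}\Big]_+\Big\|_\infty\to0\tag{6}$$
*and*
$$R_\gamma\big(u+tv+\tfrac{t^2}2w\big)=o(t^2)\quad\text{as }t,e(\gamma)\to0.\tag{7}$$

**Proof.** Put $\varphi_t=u+tv+\frac{t^2}2w$, $k=-2q$ and $z=-2(\nabla u\cdot\nabla w+|\nabla v|^2)$. By (4), $k\in T'_K(f)$. Moreover,
$$1-|\nabla\varphi_t|^2=f+tk+\tfrac{t^2}2z+O(t^3)\quad\text{in }L^\infty(\Omega).$$
By Proposition 3.1, (6) is equivalent to $\|[1-|\nabla\varphi_t|^2]_-\|_\infty=o(t^2)$. Proposition 1.3 concludes the proof. □

**Remark 4.1** If $\Gamma=\emptyset$, then (7) is void and the regularity of $\partial\Omega$ is not used. By Proposition 3.1 with $z=0$, hypothesis (1) says that $\|1_{D_n}q_+^2/f\|_\infty\to0$. We thus recover Proposition 1.1.

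For flat $w$, the nonlocal condition does not depend on $w$.

**Theorem 4.2** *Let $u\in B_g$ and $v\in T'_{B_g}(u)$. If*
$$R_\gamma(u+tv)=o(t^2)\quad\text{as }t,e(\gamma)\to0,\tag{8}$$
*then a flat $w\in X$ belongs to $T''_{B_g}(u,v)$ exactly when it satisfies (6), and*
$$T''_{B_g}(u,v)\cap C^1(\bar\Omega)=\{w\in X\cap C^1(\bar\Omega)\mid\nabla w=0\text{ on }Z,\ w\text{ satisfies (6)}\}.\tag{9}$$
*If (8) fails, then $T''_{B_g}(u,v)$ has no flat element and no element of class $C^1(\bar\Omega)$.*

**Proof.** For almost every chord in $Z_n$, adding $\frac{t^2}2w$ to $u+tv$ changes the infimum in Lemma 1.1(a) by at most $\frac{t^2}2\|1_{Z_n}\nabla w\|_\infty$. Hence (7) and (8) are equivalent when $w$ is flat. The assertions follow from Theorems 4.1 and 2.2. □

Next we show that the existence of any second order tangent element forces $\nabla v$ to decay at a definite rate.

**Theorem 4.3** *Let $u\in B_g$, $v\in T'_{B_g}(u)$ and $T''_{B_g}(u,v)\ne\emptyset$. For each $\kappa>0$ there is $\delta>0$ such that almost every chord with $e(\gamma)<\delta$ satisfies*
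$$\langle|\nabla v|^2\rangle_\gamma\le\kappa\sqrt{e(\gamma)}.\tag{10}$$

**Proof.** Let $w\in T''_{B_g}(u,v)$, $\varphi_t=u+tv+\frac{t^2}2w$ and $\varepsilon>0$. There is $t_0>0$ such that for each rational $t\in(0,2t_0]$ some $\psi_t\in B_g$ satisfies $|\nabla\psi_t-\nabla\varphi_t|\le\varepsilon t^2$. We eliminate $w$ by the identity
$$2tv=4(\varphi_t-u)-(\varphi_{2t}-u).$$
Applying (5) to $\psi_t$ and $\psi_{2t}$, we obtain for almost every chord
$$2t\langle|\nabla v|^2\rangle_\gamma^{1/2}\le15\sqrt{e(\gamma)}+8\varepsilon t^2 .$$
This holds for all rational, hence all, $t\in(0,t_0]$. If $0<e(\gamma)<\varepsilon^2t_0^4$, choose $t$ with $\varepsilon t^2=\sqrt{e(\gamma)}$. We get $\langle|\nabla v|^2\rangle_\gamma\le133\,\varepsilon\sqrt{e(\gamma)}$. If $e(\gamma)=0$, let $t\downarrow0$. □

**Remark 4.2** Let $\Omega$ be convex and $v\in C^1(\bar\Omega)$. Then (10) holds on *every* broken line $[a,y]\cup[y,b]$ of excess less than $\delta$, where $a\neq b$ lie in $\Gamma$ and $y\in\bar\Omega$. This includes the segments $[a,b]$. Indeed, polar coordinates at $a$ and $b$ show that the broken line is a transversal chord for almost every $y\in\Omega$, and both sides of (10) are continuous in $y$.

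## 5 Second tangent set to $B_g$ for smooth data

We now replace (8) by a pointwise condition. By Remark 1.1 we may suppose that $Z\ne\emptyset$. Throughout this section we assume the following.

**(A)** *$\Omega$ is convex, and $u\in B_g$ extends to a set $U=\{\operatorname{dist}(\cdot,\Omega)<r\}$, $r>0$, on which $\nabla u$ is Lipschitz and $|\nabla u|\le1$.*

For $a\ne b$ in $\Gamma$ and $x\in U$ put
$$e(a,b)=1-\frac{g(b)-g(a)}{|b-a|},\qquad\mu(x)=\inf_{a\ne b}\Big\{\sqrt{e(a,b)}+\operatorname{dist}(x,[a,b])\Big\}.$$
The weight $\mu$ depends only on the data $\Gamma$ and $g$. We consider the two conditions
$$[f-2tq]_-=o(t^2\mu)\quad\text{as }t,\mu\to0,\tag{11}$$
$$|\nabla v|^2=o(\mu)\quad\text{as }\mu\to0.\tag{12}$$
Here (11) means that for each $\kappa>0$ there is $\delta>0$ such that $[f-2tq]_-\le\kappa t^2\mu$ a.e. on $\{\mu<\delta\}$ for $0<t<\delta$. Condition (12) is read in the same way. Condition (11) is a weighted form of (1). It holds, for instance, if $f-2t_0q\ge0$ for some $t_0>0$.

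We begin with a quantitative version of the classical comparison with cones along a segment of maximal slope, cf. [1]. Put $h_0=\min\{1,r/(2\operatorname{diam}\Omega)\}$.

**Lemma 5.1** *Let $\varphi\in C^1(U)$ equal $g$ on $\Gamma$. Let $a\ne b$ lie in $\Gamma$, $L=|b-a|$, $\nu=(b-a)/L$, $0<h\le h_0$ and $e(a,b)\le h^2$. Suppose that for $y\in[a,b]$ and $|z|\le hL$,*
$$|\nabla\varphi(y+z)-\nabla\varphi(y)|\le\omega,\qquad|\nabla\varphi(y+z)|\le1+\beta(y),$$
*where $\beta\ge0$ is continuous, with mean $\bar\beta$ on $[a,b]$. Then $|\nabla\varphi-\nu|\le\omega+2h+5\bar\beta/h$ on $[a,b]$.*

**Proof.** Let $x\in[a,b]$. Replacing $(\varphi,g,a,b)$ by $(-\varphi,-g,b,a)$ if necessary, we may assume that $|x-a|\ge L/2$. Let $|z|=hL$. Integration along $[a,x+z]$ and along $[x,b]$ gives
$$\varphi(x+z)-\varphi(a)\le|x+z-a|(1+2\bar\beta)\le|x-a|+\nu\cdot z+h^2L+4L\bar\beta,$$
$$\varphi(b)-\varphi(x)\le|b-x|+L\bar\beta .$$
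We add these inequalities and use $\varphi(b)-\varphi(a)\ge L-h^2L$. This yields
$$\nabla\varphi(x)\cdot z-\omega hL\le\varphi(x+z)-\varphi(x)\le\nu\cdot z+2h^2L+5L\bar\beta .$$
Since the direction of $z$ is arbitrary, the lemma follows. □

Taking $\varphi=u$, $\beta=0$ and $h\downarrow\sqrt{e(a,b)}$, we obtain
$$|\nabla u-\nu|\le C\sqrt{e(a,b)}\quad\text{on }[a,b],\quad\text{if }e(a,b)<h_0^2.\tag{13}$$
Here and below, the constants $C,C_1$ depend only on $\Omega$, $r$, $u$ and $v$.

**Theorem 5.1** *Assume (A). If $v\in T'_{B_g}(u)$ satisfies (11) and (12) in $\Omega$, then (8) holds.*

**Proof.** Let $\gamma$ be a chord from $a$ to $b$ on which (2) holds for $u$, with $e=e(\gamma)<\min\{\frac19,h_0^2\}$. Then $a\ne b$. With $L$ and $\nu$ as above, put
$$e_0=e(a,b),\qquad\Delta=\langle|\tau-\nabla u|\rangle_\gamma,\qquad\theta=\Delta+\sqrt{e_0}.$$
Since $L(1-e_0)=\ell(1-e)$, we have $e_0\le e$ and $L\le\ell\le2L$. By (2), $\theta\le3\sqrt e\le1$ and
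$$1-L/\ell\le e=\langle\tau\cdot(\tau-\nabla u)\rangle_\gamma\le\Delta .$$

We first compare $\gamma$ with the segment $\gamma_0(s)=a+s(b-a)/\ell$. By (13) and the Lipschitz continuity of $\nabla u$,
$$|\gamma'-\gamma_0'|\le|\tau-\nabla u(\gamma)|+C|\gamma-\gamma_0|+C\sqrt{e_0}+\Delta .$$
Gronwall's lemma gives $|\gamma-\gamma_0|\le C\theta$. Hence
$$\mu\le C_1\theta\quad\text{and}\quad|\nabla u-\nu|\le C_1\theta\quad\text{on }\gamma.\tag{14}$$

Fix $\varepsilon\in(0,\frac1{16}]$. By (11), (12) and (14), for small $t$ and almost every chord of small excess we have
$$t^2|\nabla v|^2+[f-2tq]_-\le\eta:=\varepsilon^2t^2\theta\quad\text{a.e. on }\gamma.$$
Thus $|\nabla v|\le\varepsilon\sqrt\theta$, and $p=\nabla u+t\nabla v$ satisfies $|p|\le1+\eta$. By Lemma 1.1(a), it suffices to find a competitor with $|\xi-p|\le C\varepsilon t^2$.

If $\theta\le t^2$, we take $\xi=\nabla u$. Suppose therefore that $t^2<\theta$, and put $p_0=p/(1+\eta)$. Then $t|\nabla v|\le\varepsilon\theta$ and $\eta\le\varepsilon^2\theta^2$, so that
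$$|p_0|\le1,\quad|p_0-p|\le\eta,\quad|p_0-\nabla u|\le2\varepsilon\theta,\quad\langle p_0\cdot\tau\rangle_\gamma\ge1-e-\eta .$$
We have to make up the deficit $\eta$ in the last inequality.

$1^o$. Let $\Delta\le\sqrt{e_0}$. Then $e_0\ge\theta^2/4$, and
$$\langle\nu\cdot\tau\rangle_\gamma=L/\ell=1-e+e_0L/\ell\ge1-e+\theta^2/8.$$
Put $\lambda=8\eta/\theta^2\le1$ and $\xi=(1-\lambda)p_0+\lambda\nu$. This is a competitor, and by (14)
$$|\xi-p|\le\eta+\lambda(C_1+1)\theta\le C\varepsilon^2t^2.$$

$2^o$. Let $\Delta>\sqrt{e_0}$. Put $m=|\tau-p_0|$ and $\rho=\varepsilon t^2\le\theta/16$. Then $\langle m\rangle_\gamma\ge\theta/2-2\varepsilon\theta\ge3\theta/8$. Let $\xi$ be obtained by moving $p_0$ towards $\tau$ through the distance $\min\{m,\rho\}$, so that $|\xi|\le1$. Since $(\tau-p_0)\cdot\tau\ge m^2/2$, we get
$$(\xi-p_0)\cdot\tau\ge\tfrac12\min\{m^2,\rho m\}\ge\tfrac\rho2(m-\rho).$$
The mean of the right-hand side is at least $\rho\theta/8\ge\eta$. Hence $\xi$ is a competitor, and $|\xi-p|\le\rho+\eta\le2\varepsilon t^2$. □

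For Hölder continuous gradients, (12) is also necessary.

**Theorem 5.2** *Assume (A). Let $v\in T'_{B_g}(u)$ extend to a function in $C^{1,\alpha}(U)$, $\frac12<\alpha\le1$, and let (11) hold in $U$. If $T''_{B_g}(u,v)\ne\emptyset$, then (12) holds.*

**Proof.** Fix $\kappa\in(0,1)$. Let $h>0$ be small, depending on $\kappa$, and let $e(a,b)\le h^2$. Then $h^{2\alpha}\le\kappa h$. By Remark 4.2, the mean of $|\nabla v|^2$ on $[a,b]$ is at most $\kappa h$.

We apply Lemma 5.1 to $\varphi=u+tv$ with $t=\sqrt{h/\kappa}$, which is small when $h$ is. At the points $y+z$ of that lemma we have $\mu\le Ch$. So (11) gives there
$$|\nabla\varphi|^2\le1+[f-2tq]_-+t^2|\nabla v|^2\le1+\beta(y),\qquad\beta(y)=t^2\big(2|\nabla v(y)|^2+C\kappa h\big).$$
Here $\bar\beta\le Ct^2\kappa h=Ch^2$, and we may take $\omega=C(h+th^\alpha)\le2Ch$. The lemma and (13) yield $t|\nabla v|\le Ch$ on $[a,b]$, that is, $|\nabla v|^2\le C\kappa h$.

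If $\mu(x)<h$, then $x$ lies within distance $h$ of such a segment. Hence $|\nabla v(x)|^2\le C(\kappa h+h^{2\alpha})\le2C\kappa h$. Let $h\downarrow\mu(x)$. As $C$ does not depend on $\kappa$, (12) follows. □

Theorems 4.2, 5.1 and 5.2 together give the following description.

**Theorem 5.3** *Assume (A). Let $v\in T'_{B_g}(u)$ extend to a function in $C^{1,\alpha}(U)$, $\frac12<\alpha\le1$, and let (11) hold in $U$.*

*(i) If $|\nabla v|^2=o(\mu)$ in $\Omega$, then $T''_{B_g}(u,v)\cap C^1(\bar\Omega)$ is given by (9).*

*(ii) Otherwise $T''_{B_g}(u,v)=\emptyset$.*

*If $\mu\ge c\operatorname{dist}(\cdot,Z)$ for some $c>0$, and in particular if $\Gamma$ is finite, then case (i) occurs.*

**Proof.** Only the last assertion remains. By Theorem 2.2, $\nabla v=0$ on $Z$. So $|\nabla v|^2\le C\operatorname{dist}(\cdot,Z)^{2\alpha}$, which is $o(\mu)$ under the stated bound. Let $\Gamma$ be finite. The segments with $e(a,b)=0$ lie in $Z$, by the approximation used in Remark 4.2. The other values $e(a,b)$ are bounded away from zero. This gives the bound on $\mu$. □

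**Remark 5.1** *The restriction $\alpha>\frac12$ in the last assertion is sharp.*

Let $\Omega=(0,1)\times(-1,1)$, $r=\frac1{10}$, $\Gamma=\{(0,0),(1,0)\}$, and
$$u=x-\tfrac1{16}(1+x)y^2,\qquad g=u|_\Gamma,\qquad v=|y|^{1+\alpha},\quad0<\alpha\le1 .$$
In $U$ we have $f\ge y^2/20$ and $q\le0$. Hence (A), (1) and (11) hold, and $Z=[0,1]\times\{0\}$. By Theorem 2.2, $v\in T'_{B_g}(u)$. For every $\alpha$, the function $w=0$ belongs to the right-hand side of (9).

If $\alpha>\frac12$, Theorem 5.3 gives $0\in T''_{B_g}(u,v)$. If $\alpha\le\frac12$, consider the broken line through $(\frac12,h)$, $0<h<1$. Its excess is at most $2h^2$, whereas the mean of $|\nabla v|^2$ on it is
$$\frac{(1+\alpha)^2}{1+2\alpha}\,h^{2\alpha}\ge h .$$
By Theorem 4.3 and Remark 4.2, $T''_{B_g}(u,v)=\emptyset$.

**Remark 5.2** *Case (ii) can occur with $u,v\in C^\infty$.*

Keep $\Omega$ and $r$, and let $\Gamma=\{0,1\}\times\{0,\frac12,\frac13,\dots\}$. Put
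$$s(y)=\tfrac14\exp(-1/y^2),\quad u=x(1-s(y)^2),\quad g=u|_\Gamma,\quad v=\exp(-1/|y|)\sin(\pi/y),$$
with $s=v=0$ at $y=0$. Since $|s|,|s'|\le\frac14$, in $U$ we have
$$f\ge s^2,\qquad[f-2tq]_-\le t^2q^2/f\le Ct^2(s')^2 .$$
Thus (A) holds and $Z=[0,1]\times\{0\}$. Small values of $f$ force $y$ to be small. It follows that $v\in T'_{B_g}(u)$ by Theorem 2.2, that (1) holds, and that $w=0$ satisfies (6).

For $a=(0,y_1)$ and $b=(1,y_2)$ we have $\sqrt{e(a,b)}\ge c\,(s(y_2)+|y_1-y_2|)$. For all other pairs, $e(a,b)\ge c>0$. Hence $\mu\ge c'\,s(y)$ for some $c'>0$, and (11) holds because $(s')^2=o(s)$.

However, on the horizontal segment $y=1/j$ we have $\sqrt{e(a,b)}=\frac14\exp(-j^2)$ and $|\nabla v|=\pi j^2\exp(-j)$. So (12) fails and $T''_{B_g}(u,v)=\emptyset$, although $0\in T''_B(u,v)\cap X$.
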